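# With Positivity, the Time Trace of a Single Observable is a Compressed Sensing Protocol

Claude

*Autonomous unpublished manuscript*

**Abstract.** In one of the simplest forms of quantum tomography, a system evolves under a fixed unitary map and the mean value of one observable is recorded after each step. Beyond a qubit, this record is never informationally complete, and it never satisfies the hypotheses under which positivity is known to give compressed sensing. Simulations have nevertheless long shown that it identifies pure states. Here we prove that it does so with optimal compression. For a Haar-random map in dimension $d$ and any fixed observable with a well-spread spectrum, such as one Pauli operator on one qubit, the first $O(rd)$ values determine any given rank-$r$ state among all states, with high probability. This holds for $r$ up to order $d/\log^4 d$, and the stability constant depends on neither $d$ nor $r$. The same map, run for $O(d)$ steps, determines simultaneously all pure states that are delocalized in its eigenbasis. Both results follow from a criterion on the density of Bohr frequencies, which also covers evolution under a time-independent random Hamiltonian.

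## I. Introduction

A state of rank $r$ in dimension $d$ has about $2rd$ parameters. Compressed sensing shows that a comparable number of well-chosen expectation values suffices to reconstruct it [1–3]. Kalev, Kosut and Deutsch [4] observed that, for such measurements, positivity already singles out the state. No other density matrix fits the data, so the choice of estimator becomes a secondary matter. This principle was developed further in [5,6]. Stable guarantees of this kind typically rely on a large supply of independently randomized measurement settings.

Continuous-measurement tomography [7] has no such supply. It follows a single observable while the dynamics moves the state past it. In an experiment of this type with time-dependent control, positivity-constrained least squares and trace minimization recovered states at the same rate [8], an observation discussed in [4].

Merkel, Riofrío, Flammia and Deutsch [9] studied the most economical version, in which one random unitary is applied repeatedly. They showed that the record misses at least $d-2$ directions in the space of states, however long it is. They also found numerically that positivity gives very high fidelity, especially for pure states. The rate of reconstruction was later proposed as a signature of quantum chaos [10].

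It is natural to ask how long this record must be. After $d^2-d+1$ steps one can generically solve for every off-diagonal element of the state in the eigenbasis of the map. Filling in the diagonal is then a problem of factor analysis [11]. This route gives no compression. Kech [12] obtained shorter records that distinguish states within a prescribed class, using either a $d$-outcome measurement or nonunitary dynamics. Rall and Wolf [13] showed that a single observable suffices under a generic noisy channel. To our knowledge, no compressed sensing guarantee was known for one observable under one unitary.

We prove that $O(rd)$ steps suffice, which is optimal up to a constant factor. For a pure state this is a fixed multiple of the Heisenberg time, the time needed to resolve typical neighboring levels. It is far too short to resolve the roughly $d^2$ frequencies in the signal. The main difficulty is that all the measured operators are functions of the same unitary. We overcome it with a deviation inequality in the frequency domain that requires no independence.

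## II. Results

### The record of a single observable

Let $O$ be a Hermitian operator on $\mathbb C^d$, $d\ge2$. Shifting and rescaling it, we assume

$$\operatorname{Tr}O=0,\qquad \operatorname{Tr}O^2=d,\qquad \|O\|\le K .$$

A Pauli operator has $K=1$, and a spin component has $K\le\sqrt3$. Given a unitary $U$, the record of length $T$ is

$$\mathcal A[\rho]_t=\operatorname{Tr}\big(O\,U^t\rho\,U^{-t}\big),\qquad t=0,\dots,T-1. \tag{1}$$

Both $O$ and $U$ are known. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms.

A measurement is *$\mathcal P$ strictly informationally complete* (strictly-IC) if it distinguishes each state in the class $\mathcal P$ from every other density matrix [4,14]. Two elementary facts limit what the record (1) can do.

**Proposition 1.** *Let $U$ and $O$ be arbitrary.*

*(a) If $T<2rd-r^2-1$, almost every rank-$r$ state shares its record with another state.*

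*(b) If $d\ge3$, some eigenstate of $U$ shares its record with another state, for every $T$.*

By (b), the record is never strictly-IC for the class of all pure states. It therefore cannot satisfy the restricted isometry condition of [4], or any other condition that guarantees recovery of all low-rank matrices.

### Positivity gives optimal compression

Our central result shows that the bound in (a) is attained up to a constant.

**Theorem 1.** *There is a constant $C=C(K)$ with the following property. Fix $O$ and a subspace $\mathcal V\subset\mathbb C^d$ of dimension $1\le r\le d/(C\log^4d)$. Let $U$ be Haar random and let $T\ge Crd$. With probability at least $1-d^{-10}$,*

$$\|\sigma-\rho\|_F\le C\,\|\mathcal A[\sigma]-\mathcal A[\rho]\|_2 \tag{2}$$

*for every density matrix $\rho$ supported in $\mathcal V$ and every density matrix $\sigma$ of any rank.*

The state is arbitrary as long as it is chosen independently of $U$. It may be a product state or an eigenstate of $O$, and no condition is placed on its nonzero eigenvalues.

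The states in Proposition 1(b) are localized in the eigenbasis $v_1,\dots,v_d$ of $U$. For pure states, excluding localization is enough to restore a uniform guarantee. For $M\ge1$ let

$$\mathcal P_M=\Big\{\psi:\ \|\psi\|_2=1,\ \sum_j|\langle v_j,\psi\rangle|^4\le M/d\Big\}.$$

The sum has mean $2/(d+1)$ for a random vector, and $\mathcal P_3$ contains all but a vanishing fraction of the pure states.

**Theorem 2.** *There is a constant $C=C(K,M)$ with the following property. Fix $O$, let $U$ be Haar random, and let $d\ge C$ and $T\ge Cd$. With probability at least $1-d^{-10}$,*

$$\|\sigma-\psi\psi^\dagger\|_1\le C\,\|\mathcal A[\sigma]-\mathcal A[\psi\psi^\dagger]\|_2 \tag{3}$$

*for every $\psi\in\mathcal P_M$ and every density matrix $\sigma$. In particular, the record is $\mathcal P_M$ strictly-IC.*

### The role of the spectrum

Write $U=V\operatorname{diag}(e^{i\theta_1},\dots,e^{i\theta_d})V^\dagger$. The Bohr frequencies are $\omega_{jk}=\theta_j-\theta_k$, $j\neq k$, taken modulo $2\pi$ and counted with multiplicity. A record of length $T$ has frequency resolution $2\pi/T$. What matters is how many Bohr frequencies fall in one resolution width. The same quantity governs equilibration in finite time [15].

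**Theorem 3.** *Let $\theta_1,\dots,\theta_d$ be deterministic and let $V$ be Haar random. Let $N\ge\log^4d$, and suppose that no closed arc of length $2\pi/T$ contains more than $N$ Bohr frequencies. There are constants $c_0(K)>0$ and $c_1(K,M)>0$ such that:*

*(a) If $rN\le c_0d$, then for each fixed $r$-dimensional $\mathcal V$ the conclusion (2) holds with probability at least $1-d^{-11}$.*

*(b) If $N\le c_1d$, and no such arc contains more than $N$ of the $d^2$ sums $\theta_j+\theta_k$, then the conclusion (3) holds with probability at least $1-d^{-11}$.*

Thus positivity separates as many as $c_0d/r$ unresolved spectral lines in every resolution width. For a Haar-random unitary one can take $N$ of order $d^2/T+\log^4 d$, which gives Theorems 1 and 2.

The same estimate holds for $U=e^{-iH}$ when $H$ is drawn from the Gaussian unitary ensemble (GUE) with $\mathbb E|H_{jk}|^2=1/d$. Theorems 1 and 2 therefore also hold for free evolution under such a Hamiltonian. All proofs are in the Supplementary Information.

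### Robustness to measurement noise

Suppose we observe $\boldsymbol f=\mathcal A[\rho]+\boldsymbol e$ with $\|\boldsymbol e\|_2\le\epsilon$. By (2), every density matrix $\hat\rho$ with $\|\mathcal A[\hat\rho]-\boldsymbol f\|_2\le\epsilon$ satisfies

$$\|\hat\rho-\rho\|_F\le2C\epsilon,\qquad \|\hat\rho-\rho\|_1\le4C\sqrt r\,\epsilon .$$

The second bound holds because $\hat\rho-\rho$ is traceless and has at most $r$ negative eigenvalues. Least squares over density matrices produces such an estimate without knowing $r$ or $\epsilon$.

If $O$ has outcomes $\pm1$ and each entry of the record is estimated from $n$ copies, then $\mathbb E\|\boldsymbol e\|_2^2\le T/n$. A pure state is thus learned to trace-norm error $\epsilon$, with constant probability, from $O(d^2/\epsilon^2)$ copies in total. This matches the lower bound for nonadaptive two-outcome measurements [16].

Theorem 2 also gives a certificate that assumes nothing about the source. If some $\psi\in\mathcal P_M$ fits the data to within $\epsilon$, then the true state, whatever its rank, is within $2C\epsilon$ of $\psi\psi^\dagger$ in trace norm.

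## III. Discussion

Ref. [4] showed that positivity can replace a specially chosen estimator when the measurement has been designed for compressed sensing. We have shown that it also gives optimal compression for a measurement that provably lies outside that class. One observable and one fixed evolution are enough. This accounts for the successful reconstruction of pure states seen in [9] and determines the order of the time it requires.

The results have limits. The eigenbasis is random, so they do not cover a specific chaotic map such as the kicked top. The constants depend on $K$, so they give no useful bound for a rank-one observable. We have not optimized the constants, and the uniform statement is proved only for pure states.

## IV. Methods

**The record in the frequency domain.** From now on $L=\log d$. The letters $C,c$ denote positive constants that depend only on $K$ and may change between lines. Matrices are written in the eigenbasis of $U$, with $\langle Y,X\rangle=\operatorname{Tr}Y^\dagger X$, and $\circ$ is the entrywise product. Put $\xi=\sqrt d\,V^\dagger OV$, so that $\|\xi\|_F=d$ and

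$$\sqrt d\,\mathcal A[X]_t=\sum_{j,k}\bar\xi_{jk}X_{jk}e^{it(\theta_j-\theta_k)} .$$

Divide the circle into arcs $I_b=[2\pi b/T,2\pi(b+1)/T)$, $b\in\mathbb Z_T$. *Bin* $b$ is the set of pairs $j\ne k$ with $\omega_{jk}\in I_b$. Let $X^b$ be the restriction of $X$ to this bin, and define

$$\|X\|_{\rm sum}=\sum_b\|X^b\|_F,\qquad \|X\|_{\rm bin}=\max_b\|X^b\|_F,\qquad \|X\|_{\rm diag}=\sum_j|X_{jj}| .$$

Then

$$|\langle Y,X\rangle|\le\|Y\|_{\rm bin}\|X\|_{\rm sum}+\max_j|Y_{jj}|\,\|X\|_{\rm diag}. \tag{4}$$

We filter the record with the window

$$W(\omega)=\Big(\frac1q\sum_{t=0}^{q-1}e^{it\omega}\Big)^4=\sum_{t=0}^{T-1}p_te^{it\omega},\qquad q=\lceil T/4\rceil .$$

Its coefficients satisfy $0\le p_t\le4/T$. For $T\ge2$ and $|\omega|\le\pi$,

$$|W(\omega)|\le\min\{1,\,C(1+T|\omega|)^{-4}\},\qquad |W(\omega)|\ge(2/\pi)^4\ \text{ if }|\omega|\le2\pi/T. \tag{5}$$

Let $W_b$ be the matrix with off-diagonal entries $W(\omega_{jk}-2\pi b/T)$ and zero diagonal. Set

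$$m_b(X)=\langle\xi,W_b\circ X\rangle .$$

Then

$$\sqrt d\sum_tp_te^{-2\pi ibt/T}\mathcal A[X]_t=m_b(X)+W(-2\pi b/T)\sum_j\xi_{jj}X_{jj}.$$

Parseval's identity, Cauchy–Schwarz and (5) give

$$\sum_b|m_b(X)|\le4\sqrt d\,\|\mathcal A[X]\|_2+C\max_j|\xi_{jj}|\,\|X\|_{\rm diag}. \tag{6}$$

We will bound the left side from below on the cone of differences $\sigma-\rho$.

Reducing recovery to the Gaussian width of a cone is a standard idea [17,18]. So is the use of subgaussian increments to prove deviation inequalities [19,20]. Those arguments use independent measurements. Here we derive the increments from concentration alone, and we normalize the cone by $\|\cdot\|_{\rm sum}$ instead of the Frobenius norm.

**Standard tools.** We write $\|\cdot\|_{\psi_2}$ for the subgaussian norm, and Lipschitz constants refer to the Frobenius norm. Let $\Gamma$ be a standard Gaussian vector in the real space of Hermitian matrices. Recall that $\mathbb E\|\Gamma\|\le C\sqrt d$. The Gaussian width of a set is $w(\mathcal C)=\mathbb E\sup_{X\in\mathcal C}\langle\Gamma,X\rangle$. Besides Gaussian concentration, we use four facts.

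**(T1)** [21] If $V$ is Haar distributed on $\mathrm U(n)$ and $f$ is 1-Lipschitz, then $\|f(V)-\mathbb Ef\|_{\psi_2}\le C/\sqrt n$.

**(T2)** If $A$ is Hermitian and traceless, $Y$ is any matrix, and $Y_0$ is the traceless part of $Y$, then
$$\mathbb E|\langle V^\dagger AV,Y\rangle|^2=\frac{\|A\|_F^2\|Y_0\|_F^2}{n^2-1}.$$
This follows from Schur's lemma.

**(T3)** (Talagrand's comparison theorem; see [20].) Let $\mathcal C$ be a bounded set of Hermitian matrices containing $0$. Let $(Z_X)$ be a centered process with $Z_0=0$ and $\|Z_X-Z_{X'}\|_{\psi_2}\le\|X-X'\|_F$. With probability at least $1-2e^{-\kappa^2}$,
$$\sup_{\mathcal C}|Z_X|\le C\big(w(\mathcal C)+\kappa\sup_{\mathcal C}\|X\|_F\big).$$

**(T4)** [22, Ch. 15] For independent $Y_i\ge0$ and $p\ge2$,
$$\Big\|\sum_i Y_i\Big\|_{L^p}\le2\sum_i\mathbb EY_i+Cp\,\|\max_i Y_i\|_{L^p}.$$

## Supplementary Information

### Section A: A deviation inequality without independence

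Call a random Hermitian matrix $\xi$ *admissible* if $\|\mathbb E\xi\|_{\rm bin}\le C$ and $\|f(\xi)-\mathbb Ef\|_{\psi_2}\le C$ for every 1-Lipschitz $f$. The map $V\mapsto\sqrt d\,V^\dagger OV$ is $2K\sqrt d$-Lipschitz and has mean zero. Hence our $\xi$ is admissible by (T1). We will also apply this section to a conditional law of $\xi$.

Define

$$s_b(X)=\big\||W_b|^{1/2}\circ X\big\|_F,\qquad F_b(X)=\sqrt{|m_b(X)|^2+s_b(X)^2}-s_b(X),$$

where the modulus and square root of $W_b$ are taken entrywise. Note that $0\le F_b\le|m_b|\le F_b+s_b$. For admissible $\xi$,

$$\sum_bs_b(X)^2\le C\|X\|_F^2,\qquad\sum_bs_b(X)\le C\|X\|_{\rm sum},\qquad\|m_b(X)\|_{\psi_2}\le Cs_b(X). \tag{7}$$

The first two bounds follow from (5), which makes both $|W_b|$ and $|W_b|^{1/2}$ summable over bins. For the third, $m_b(X)$ is $s_b(X)$-Lipschitz in $\xi$, and
$$|\mathbb Em_b(X)|\le s_b(\mathbb E\xi)\,s_b(X)\le C\|\mathbb E\xi\|_{\rm bin}\,s_b(X).$$

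**Lemma 1.** *Let $\xi$ be admissible.*

*(a) Fix $B\subset\mathbb Z_T$ and a bounded set $\mathcal C\ni0$ of Hermitian matrices. With probability at least $1-2e^{-\kappa^2}$,*

$$\sup_{X\in\mathcal C}\Big|\sum_{b\in B}\big(F_b(X)-\mathbb EF_b(X)\big)\Big|\le C\big(w(\mathcal C)+\kappa\sup_{\mathcal C}\|X\|_F\big).$$

*(b) Put $\nu_b=(\mathbb E|m_b(X)|^2)^{1/2}$. If $\sum_b\nu_b\ge c\|X\|_{\rm sum}$, then $\sum_b\mathbb EF_b(X)\ge c'\|X\|_{\rm sum}$, where $c'>0$ depends only on $c$ and $K$.*

*Proof.* (a) For vectors in a complex Hilbert space put $n(\zeta,x)=(|\langle\zeta,x\rangle|^2+\|x\|^2)^{1/2}$. We claim that, with $h=x-x'$,

$$|n(\zeta,x)-n(\zeta,x')-n(\zeta',x)+n(\zeta',x')|\le\|\zeta-\zeta'\|\,\big(2\|h\|+|\langle\zeta',h\rangle|\big). \tag{8}$$

Consider a nonzero point of the segment $[x',x]$, and let $e$ be the unit vector in its direction. At this point the derivative of $n(\zeta,\cdot)$ along $h$ is the real inner product of

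$$g(\langle\zeta,e\rangle)\quad\text{and}\quad\big(\langle\zeta,h\rangle,\operatorname{Re}\langle e,h\rangle\big),\qquad\text{where } g(z)=\frac{(z,1)}{\sqrt{1+|z|^2}} .$$

The map $g$ is 1-Lipschitz and takes values in the unit sphere. Replacing $\zeta$ by $\zeta'$ therefore changes the derivative by at most
$$|\langle\zeta-\zeta',h\rangle|+\|\zeta-\zeta'\|\big(|\langle\zeta',h\rangle|+\|h\|\big).$$
Integrating along the segment proves (8).

Now write $m_b(X)=\langle\zeta_b,x_b\rangle$, where $\zeta_b=|W_b|^{1/2}\circ\xi$ and $x_b=(W_b/|W_b|^{1/2})\circ X$, with $0/0=0$. Then $\|x_b\|_F=s_b(X)$. Fix $X,X'$, and put $\Delta=X-X'$ and $f(\xi)=\sum_{b\in B}(F_b(X)-F_b(X'))$. By (8), Cauchy–Schwarz and (7),

$$|f(\xi)-f(\xi')|\le\ell(\xi')\,\|\xi-\xi'\|_F,\qquad \ell(\xi')^2=C\sum_b\big(s_b(\Delta)^2+|\langle\xi',W_b\circ\Delta\rangle|^2\big).$$

The factor $\ell$ depends on only one of the two points, and $\mathbb E\ell^2\le C\|\Delta\|_F^2$ by (7).

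Let $f_0$ be a median of $f$. Each of the two sets
$$\mathcal S_\pm=\{\ell^2\le4\,\mathbb E\ell^2,\ \pm(f-f_0)\le0\}$$
has probability at least $1/4$. Taking $\xi'\in\mathcal S_\pm$ gives
$$\pm(f(\xi)-f_0)\le C\|\Delta\|_F\operatorname{dist}(\xi,\mathcal S_\pm).$$
The distance is 1-Lipschitz and vanishes with probability at least $1/4$, so its subgaussian norm is at most $C$. Hence $\|f-\mathbb Ef\|_{\psi_2}\le C\|\Delta\|_F$, and (T3) applies.

(b) Discard the terms with $s_b=0$, which vanish. We have $F_b\ge|m_b|^2/(|m_b|+2s_b)$. Cauchy–Schwarz and (7) give
$$\nu_b^4\le\mathbb EF_b\cdot\mathbb E\big[|m_b|^2(|m_b|+2s_b)\big]\le Cs_b^3\,\mathbb EF_b .$$
By Hölder's inequality, $\sum_b\nu_b^4/s_b^3\ge(\sum_b\nu_b)^4/(\sum_bs_b)^3$. The claim follows from (7). ∎

### Section B: The geometry of the positivity constraint

Assume the hypotheses of Theorem 3(a), and put

$$\alpha=\sqrt{rN/d}\le\sqrt{c_0}.$$

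We take $c_0$ small. Since $N\ge L^4$, this also makes $d$ large and $rL^4/d$ small. No constant $C$ or $c$ below depends on $c_0$.

We need two counting facts.

- If an arc of length $2\pi/T$ contains $n$ eigenphases, then $n(n-1)/2\le N$, so $n\le2\sqrt N$. In particular, a bin has at most $2\sqrt N$ entries in any row or column.
- Call a level $j$ *isolated* if no other eigenphase lies within $2\pi/T$ of $\theta_j$. All but at most $2N$ levels are isolated.

Let the columns of $G_0$ be an orthonormal basis of $\mathcal V$. Put $G=V^\dagger G_0$ and $P=GG^\dagger$. For any matrix $Y$ write
$$Y_\perp=(1-P)Y(1-P),\qquad Y_\parallel=Y-Y_\perp .$$

**Lemma 2.** *With probability at least $1-d^{-12}$, the matrix $G$ has the following properties.*

*(i) $|P_{jj}-r/d|\le C\sqrt r\,L/d$ for all $j$.*

*(ii) $\|P\|_{\rm bin}\le C\alpha/\sqrt d$ and $\|\mathbb E[\xi\,|\,G]\|_{\rm bin}\le C\alpha$.*

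*(iii) For every bin, the sum of $P_{jj}+P_{kk}$ over its pairs $(j,k)$ is at most $C\alpha^2$.*

*(iv) For an absolute constant $\delta_0>0$, every $z$ in the range of $P$ satisfies $\|z_S\|_2\le\|z\|_2/4$ for every set $S$ of at most $\delta_0d$ coordinates.*

Property (i) gives $P_{jj}\le\mu:=CrL/d$. Because $N\ge L^4$,

$$\sqrt N\,\mu=C\alpha^2L/\sqrt N\le C\alpha^2/L. \tag{9}$$

*Proof.* There are at most $d^2$ nonempty bins. For (i)–(iii) it therefore suffices to prove each individual bound with failure probability $d^{-20}$.

(i) The function $\sqrt{P_{jj}}$ is 1-Lipschitz in $V$ and has second moment $r/d$. By (T1), it is within $C\sqrt{L/d}$ of $\sqrt{r/d}$.

(ii) Fix a Hermitian $r\times r$ matrix $Q$ and a bin $b$, and let $f=\|(GQG^\dagger)^b\|_F$. By (T2), $\mathbb Ef^2\le2\alpha^2\|Q\|^2/d$.

If $G$ satisfies (i), then for every $d\times r$ matrix $D$,
$$\|(DQG^\dagger)^b\|_F^2\le2\sqrt N\mu\,\|Q\|^2\|D\|_F^2 .$$
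The same bound holds for $GQD^\dagger$. By (9), $f$ is therefore $C\alpha\|Q\|/\sqrt L$-Lipschitz on the event (i).

Extend $f$ from this event to $\mathrm U(d)$ with the same Lipschitz constant. By Markov's inequality, the extension has a median at most $2(\mathbb Ef^2)^{1/2}$. Then (T1) gives $f\le C\alpha\|Q\|/\sqrt d$ on the event (i), outside a set of probability $d^{-20}$.

The choice $Q=1$ bounds $\|P\|_{\rm bin}$. For the conditional mean, put $O_{\mathcal V}=G_0^\dagger OG_0$ and $o=-\operatorname{Tr}O_{\mathcal V}/(d-r)$. Then
$$\mathbb E[\xi\,|\,G]=\sqrt d\,\big(G(O_{\mathcal V}-o)G^\dagger+o\,1\big),$$
and we take $Q=O_{\mathcal V}-o$, which has norm at most $2K$.

(iii) The sum equals $\|D^{1/2}G\|_F^2$ for a diagonal $D\ge0$ with $\operatorname{Tr}D\le2N$ and $\|D\|\le4\sqrt N$. Its mean is at most $2\alpha^2$. By (T1) it is at most $C(\alpha^2+\sqrt NL/d)\le C\alpha^2$.

(iv) Fix $S$ and a unit vector $x\in\mathbb C^r$. The function $\|(Gx)_S\|_2$ is 1-Lipschitz with mean at most $\sqrt{\delta_0}$. For small $\delta_0$ it exceeds $1/8$ with probability at most $2e^{-cd}$, where $c$ is absolute. Take a union bound over a $1/2$-net of $5^{2r}$ vectors and over at most $(e/\delta_0)^{\delta_0d}$ sets $S$. ∎

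Fix $G$ as in Lemma 2. If $Y$ is supported in one bin, each of its rows and columns has at most $2\sqrt N$ nonzero entries. Hence

$$\|Y_\parallel\|_F^2\le\|PY\|_F^2+\|YP\|_F^2\le4\sqrt N\mu\,\|Y\|_F^2\le\frac{C\alpha^2}L\|Y\|_F^2 . \tag{10}$$

Every difference $\sigma-\rho$ in (2) lies in the cone

$$\mathcal K=\{X=X^\dagger:\ \operatorname{Tr}X=0,\ X_\perp\ge0\}.$$

This is where positivity enters the proof.

**Lemma 3.** *Every $X\in\mathcal K$ satisfies*

$$\|X\|_{\rm diag}\le\frac{C\alpha^2}L\|X\|_{\rm sum},\qquad\operatorname{Tr}X_\perp\le\frac{C\alpha}{\sqrt d}\|X\|_{\rm sum},\qquad\|X\|_F\le\frac C{\sqrt d}\|X\|_{\rm sum}. \tag{11}$$

*Moreover, the set $\mathcal C=\{X\in\mathcal K:\|X\|_{\rm sum}\le1\}$ has $w(\mathcal C)\le C\alpha$.*

*Proof.* **The first two bounds.** Since $X$ is traceless, $\operatorname{Tr}X_\perp=-\langle P-(r/d)1,X\rangle$. By (4) and Lemma 2,

$$\operatorname{Tr}X_\perp\le\frac{C\alpha}{\sqrt d}\|X\|_{\rm sum}+\frac{C\sqrt r\,L}d\|X\|_{\rm diag}. \tag{12}$$

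Let $D$ be the diagonal matrix of signs of the $X_{jj}$. Every entry of $D_\parallel=DP+PD-PDP$ has modulus at most $3\mu$. Using $X_\perp\ge0$,

$$\|X\|_{\rm diag}=\langle D,X_\perp\rangle+\langle D_\parallel,X\rangle\le\operatorname{Tr}X_\perp+3\sqrt N\mu\|X\|_{\rm sum}+3\mu\|X\|_{\rm diag}.$$

Insert (12) and absorb the small multiples of $\|X\|_{\rm diag}$. Since $\alpha/\sqrt d\le C\sqrt N\mu$, the first bound follows from (9). Substituting it into (12) gives the second.

**The third bound.** Let $Z=PX$. Its columns $z_k$ lie in the range of $P$. Form $Z'$ by deleting from each column $k$:

- the diagonal entry;
- the entries in nonisolated rows;
- the entries with $|Z_{jk}|^2>2\|z_k\|_2^2/(\delta_0d)$.

At most $1+2N+\delta_0d/2\le\delta_0d$ entries are deleted from each column. By Lemma 2(iv), $\|Z-Z'\|_F\le\|Z\|_F/4$.

Within one bin, each column has at most one entry in an isolated row. Hence $\|Z'\|_{\rm bin}\le C\|Z\|_F/\sqrt d$. By (4),

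$$\|Z\|_F^2=\langle Z,X\rangle\le\frac C{\sqrt d}\|Z\|_F\|X\|_{\rm sum}+\frac14\|Z\|_F\|X\|_F .$$

Combine this with $\|X\|_F\le2\|Z\|_F+\operatorname{Tr}X_\perp$ and the second bound.

**The width.** For $X\in\mathcal C$, (4) and (11) give

$$\langle\Gamma,X\rangle=\langle\Gamma,X_\perp\rangle+\langle\Gamma_\parallel,X\rangle\le\frac{C\alpha}{\sqrt d}\|\Gamma\|+\|\Gamma_\parallel\|_{\rm bin}+\frac{C\alpha^2}L\max_j|(\Gamma_\parallel)_{jj}| .$$

The first term has mean at most $C\alpha$. So does the last, since the maximum has mean at most $C\sqrt L$.

For the middle term, $\mathbb E|(\Gamma_\parallel)_{jk}|^2\le P_{jj}+P_{kk}$. Lemma 2(iii) then gives $\mathbb E\|(\Gamma_\parallel)^b\|_F\le C\alpha$ for every $b$. By (10) and duality, $\|(\Gamma_\parallel)^b\|_F$ is $C\alpha/\sqrt L$-Lipschitz in $\Gamma$. Gaussian concentration over at most $d^2$ bins yields $\mathbb E\|\Gamma_\parallel\|_{\rm bin}\le C\alpha$. ∎

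### Section C: Proof of Theorem 3(a)

Condition on a matrix $G$ with the properties in Lemma 2. Then $V^\dagger=V_0(1_{\mathcal V}\oplus V_1)$, where $V_0$ is fixed and $V_1$ is Haar distributed on $\mathcal V^\perp$. By (T1) and Lemma 2(ii), the conditional law of $\xi$ is admissible. The set $\mathcal C$ is now deterministic.

We first check the hypothesis of Lemma 1(b). Let
$$\Pi Y=Y_\perp-\frac{\operatorname{Tr}Y_\perp}{d-r}(1-P).$$
The compression of $O$ to $\mathcal V^\perp$ has a traceless part whose squared Frobenius norm is at least $d-3rK^2\ge d/2$. Averaging over the global phase of $V_1$ removes the blocks $P\xi(1-P)$ and $(1-P)\xi P$, and can only decrease a second moment. Therefore (T2), applied in dimension $d-r$, gives

$$\mathbb E\big[\,|\langle\xi,Y\rangle|^2\,\big|\,G\big]\ge\tfrac12\|\Pi Y\|_F^2\qquad\text{for every }Y.$$

Suppose $Y$ is supported in one bin. Then $Y$ is traceless, so $|\operatorname{Tr}Y_\perp|=|\operatorname{Tr}PY|\le\sqrt r\|Y\|_F$. Together with (10), this gives $\|Y-\Pi Y\|_F\le C\alpha\|Y\|_F$.

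Apply this to each bin of $W_b\circ X$. With $|b-b'|$ denoting cyclic distance, (5) gives

$$\sqrt2\,\nu_b\ge(2/\pi)^4\|X^b\|_F-C\alpha\sum_{b'}(1+|b-b'|)^{-4}\|X^{b'}\|_F .$$

Summing over $b$ yields $\sum_b\nu_b\ge c\|X\|_{\rm sum}$ when $\alpha$ is small.

Now use both parts of Lemma 1, with $B=\mathbb Z_T$ and $\kappa=\alpha\sqrt d=\sqrt{rN}\ge L^2$. By Lemma 3, with conditional probability at least $1-2e^{-L^4}$,

$$\sum_b|m_b(X)|\ge\sum_bF_b(X)\ge c-C\alpha\qquad\text{for all }X\in\mathcal K\text{ with }\|X\|_{\rm sum}=1 .$$

Also, by (T1), $\max_j|\xi_{jj}|\le C\sqrt L$ with unconditional probability at least $1-d^{-20}$. By (11), the last term of (6) is then at most $C\alpha^2\|X\|_{\rm sum}$.

For small $c_0$, (6) and homogeneity give
$$\|X\|_{\rm sum}\le C\sqrt d\,\|\mathcal A[X]\|_2\qquad\text{for all }X\in\mathcal K.$$
The third bound in (11) now proves (2). The failure probabilities add up to less than $d^{-11}$. ∎

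### Section D: Proof of Theorem 3(b)

Here the state may depend on $\xi$, so we cannot condition on it. We first show that a difference with a small record must be concentrated on a few groups of rows and columns. We then test one such group directly.

Define the *cell* $a(j)\in\mathbb Z_T$ of level $j$ by $\theta_j\in I_{a(j)}$. Let $R$ be the set of isolated levels. The counting facts of Section B still apply, and $a(\cdot)$ is injective on $R$. The ratio $N/d$ will be chosen small at the end, which also makes $d$ large.

**Step 0: bounds valid for all matrices.** For the unconditioned $\xi$, (T2) and (5) give $\nu_b\ge c\|X^b\|_F$. Apply Lemma 1 to the unit ball of the trace norm, whose width is $\mathbb E\|\Gamma\|\le C\sqrt d$. Take $\kappa=\sqrt d$. Use $B=\mathbb Z_T$, and also $B=\{a-a(k):k\in R\}$ for each occupied cell $a$.

With probability at least $1-2(d+1)e^{-d}$, every Hermitian $X$ and every occupied cell $a$ satisfy

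$$\|X\|_{\rm sum}\le C\sum_b|m_b(X)|+C\sqrt d\,\|X\|_1, \tag{13}$$

$$\sum_{k\in R}|m_{a-a(k)}(X)|\le C\sqrt d\,\|X\|_1 . \tag{14}$$

For (14) we used $|m_b|\le F_b+s_b$, $\mathbb EF_b\le Cs_b$, and $\sum_{b\in B}s_b\le C\sqrt{|B|}\,\|X\|_F$. We also assume $\max_j|\xi_{jj}|\le C\sqrt L$, as in Section C.

Let $\psi\in\mathcal P_M$, $P=\psi\psi^\dagger$ and $\sigma\ne P$, and put $X=(\sigma-P)/\|\sigma-P\|_1$. Since $\|X\|_{\rm diag}\le1$, (6) shows that it suffices to prove

$$\sum_b|m_b(X)|\ge c(K,M)\sqrt d. \tag{15}$$

We may assume that the left side is at most $\sqrt d$. Then (13) gives $\|X\|_{\rm sum}\le C\sqrt d$.

**Step 1: localization.** Let $0<\delta\le1/100$ and $\Lambda=M/\delta^2$. Obtain $\phi$ from $\psi$ by deleting the coordinates with $|\psi_j|^2>\Lambda/d$. Then $\|\psi-\phi\|_2\le\delta$. By (4), for small $N/d$,

$$\operatorname{Tr}X_\perp=-\langle\psi,X\psi\rangle\le2\delta+C\Lambda\sqrt{N/d}+\Lambda/d\le3\delta .$$

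Put $x=X\psi$, so that $\|x\|_2\le1$. The matrix $X-x\psi^\dagger-\psi x^\dagger$ equals $X_\perp-PXP$. Since $X_\perp\ge0$, its trace norm is at most $6\delta$.

Given $\tau>0$, call a cell *heavy* if the coordinates of $x$ in that cell have squared norm greater than $\tau$. Write $x=u+v$, where $u$ is the part on heavy cells. There are at most $1/\tau$ heavy cells.

Let $Z=v\phi^\dagger$. If $(j,k)$ and $(j',k')$ lie in the same bin, then $\theta_k-\theta_{k'}$ is within $2\pi/T$ of $\theta_j-\theta_{j'}$. For given $j,j'$ this allows at most $2N$ pairs with $k\ne k'$. It allows $k=k'$ only if $j$ and $j'$ lie in equal or adjacent cells. Consequently

$$\sum_b\|Z^b\|_F^4\le(\Lambda/d)^2(2N+3\tau d).$$

By Hölder's inequality, with the diagonal treated separately,

$$|\langle Z,X\rangle|\le\Big(\sum_b\|Z^b\|_F^4\Big)^{1/4}\|X\|_{\rm sum}^{1/2}\|X\|_F^{1/2}+\sqrt{\Lambda/d}\le C\sqrt\Lambda\,(N/d+\tau)^{1/4}.$$

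Choose $\tau=\tau(\delta)$, depending only on $\delta,K,M$, so that this is at most $2\delta^2$ whenever $N/d\le\tau$. Then
$$\|v\|_2^2=\langle v,X\psi\rangle\le\delta\|v\|_2+2\delta^2,$$
so $\|v\|_2\le2\delta$. We conclude that

$$X=u\phi^\dagger+\phi u^\dagger+E,\qquad\|E\|_1\le12\delta. \tag{16}$$

Apply this first with $\delta=1/100$, and put $\tau_0=\tau(1/100)$. Since $\|X\|_1=1$, we have $u\neq0$. Hence $x$ has squared norm greater than $\tau_0$ on some cell $a$.

We now use (16) with a smaller $\delta$, fixed in Step 3, and with $\tau\le\tau_0$. The cell $a$ remains heavy.

**Step 2: testing a heavy cell.** Let $\mathcal U$ be the deterministic set of pairs $(a,u)$ such that $\|u\|_2\le1$, $u$ is supported on at most $1/\tau$ cells, and $u$ has squared norm at least $\tau_0$ on cell $a$. For $(a,u)\in\mathcal U$ put $b(k)=a-a(k)$. We have

$$m_b(u\phi^\dagger+\phi u^\dagger)=\sum_l\big(A_{bl}\bar\phi_l+A'_{bl}\phi_l\big),$$

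where

$$A_{bl}=\sum_j(W_b)_{jl}\,\bar\xi_{jl}\,u_j,\qquad A'_{bl}=\sum_j(W_b)_{lj}\,\bar\xi_{lj}\,\bar u_j .$$

We show that most coefficients $A_{b(k),k}$ are bounded away from zero, and that the other coefficients are small in total. For $\lambda>0$ define

$$\Theta=\sum_{k\in R}\Big(1-\frac{|A_{b(k),k}|}\lambda\Big)_+,\qquad \Xi=\sum_{k\in R}\Big(\sum_{l\ne k}|A_{b(k),l}|+\sum_l|A'_{b(k),l}|\Big).$$

*The mean of $\Theta$.* Fix $(a,u)$ and $k\in R$ with $a(k)\ne a$. This excludes at most one element of $R$. For $j$ in cell $a$, the frequency $\omega_{jk}$ is within $2\pi/T$ of $2\pi b(k)/T$. By (5), $A_{b(k),k}$ is thus the inner product of the column $(\xi_{jk})_{j\ne k}$ with a fixed vector of norm at least $c\sqrt{\tau_0}$.

The law of this column is invariant under $\mathrm U(d-1)$. By (T1) and (T2), its norm is at least $\sqrt d/2$ except with probability $2e^{-cd}$. A uniform unit vector $z\in\mathbb C^{d-1}$ satisfies $\mathbb P(|z_1|^2\le s)\le ds$. Therefore

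$$\mathbb P\big(|A_{b(k),k}|\le\lambda\big)\le C\lambda^2/\tau_0+2e^{-cd}.$$

Fix $\lambda=\lambda(K,M)$ so that $\mathbb E\Theta\le d/(400M)$ for large $d$. This choice does not depend on $\delta$.

*The mean of $\Xi$.* Let $a'$ range over the cells that support $u$. By (T2) and (5),

$$\mathbb E|A_{b(k),l}|\le C\sum_{a'}\big(1+|a'-a+a(k)-a(l)|\big)^{-4},$$

$$\mathbb E|A'_{b(k),l}|\le C\sum_{a'}\big(1+|a(k)+a(l)-a'-a|\big)^{-4}.$$

A given value of $a(k)-a(l)$ occurs for at most $2N$ pairs $k\ne l$. By the hypothesis on sums, a given value of $a(k)+a(l)$ occurs for at most $2N$ pairs. Hence $\mathbb E\Xi\le CN/\tau$.

*Uniformity over $\mathcal U$.* By (5),
$$\sum_{b,l}\big(|A_{bl}|+|A'_{bl}|\big)\le C\sum_{j,l}|\xi_{jl}||u_j|\le C\sqrt d\,\|\xi\|_F\|u\|_2 .$$
The map $b(\cdot)$ is injective on $R$. Hence $\Xi$ and $\lambda\Theta$ are $C\sqrt d$-Lipschitz in $\xi$ and $Cd^{3/2}$-Lipschitz in $u$. For fixed $(a,u)$, each exceeds its mean by $d^{7/8}$ with probability at most $2e^{-cd^{3/4}}$.

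A cell contains at most $2\sqrt d$ levels, so $\mathcal U$ has a $d^{-2}$-net of size $\exp(C\sqrt d\,L/\tau)$. For large $d$, with probability at least $1-d^{-20}$,

$$\Theta\le\frac d{200M},\qquad\Xi\le\frac{CN}\tau+2d^{7/8}\qquad\text{for all }(a,u)\in\mathcal U. \tag{17}$$

**Step 3: conclusion.** Take the pair $(a,u)$ from Step 1. Let $S$ be the set of $k\in R$ with $|A_{b(k),k}|\ge\lambda/2$. By (17), its complement has at most $2\Theta+2N\le d/(50M)$ elements.

By Cauchy–Schwarz, $\psi$ has squared norm at most $1/\sqrt{50}$ on that complement. Hence $\|\phi_S\|_2^2\ge1/2$, and Hölder's inequality gives

$$\sum_{k\in S}|\phi_k|\ge\frac{\|\phi_S\|_2^3}{\big(\sum_k|\psi_k|^4\big)^{1/2}}\ge\frac13\sqrt{d/M}.$$

Use (16), and bound the contribution of $E$ by (14):

$$\sum_{k\in R}|m_{b(k)}(X)|\ge\frac\lambda6\sqrt{d/M}-\sqrt{\Lambda/d}\;\Xi-C\delta\sqrt d .$$

Choose $\delta$ so that the last term is at most a quarter of the first. This fixes $\Lambda$ and $\tau$. Then choose $N/d$ so small that, by (17), the middle term is also at most a quarter of the first. This proves (15). All the events used are independent of the choice of $\psi$ and $\sigma$, and their failure probabilities add up to less than $d^{-11}$. ∎

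### Section E: Proofs of Theorems 1 and 2 and of Proposition 1

**Lemma 4.** *Consider a point process on the circle whose $p$-point correlation functions are bounded by $(Cd)^p$ for all $p$. Let $d\le T\le d^2$. With probability at least $1-d^{-20}$, every closed arc of length $2\pi/T$ contains at most $C'(d^2/T+L^3)$ differences of distinct points, and at most that many sums of two points.*

*Proof.* Let $n_i$ be the number of points in $I_i$. Define

$$D_0=\sum_in_i(n_i-1),\qquad D_s=\sum_in_in_{i+s}\ \ (s\ne0),\qquad S_s=\sum_in_in_{s-i}.$$

Each count in the lemma is bounded by a sum of at most four of these variables.

Every integer power of $D_s$ or $S_s$ is a nonnegative combination of products of falling factorials of distinct $n_i$. By hypothesis, the mean of such a product is at most its value for independent Poisson variables of mean $\bar n=2\pi Cd/T$. It therefore suffices to bound the moments in the Poisson case.

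There, each $D_s$ or $S_s$ splits into at most three sums of independent terms. Every term has mean $\bar n^2$, apart from at most two terms $n_i^2$ of bounded mean. Take $p=\lceil30L\rceil$. Since $\bar n$ is bounded,
$$\|\max_in_i^2\|_{L^p}\le T^{1/p}\|n_0\|_{L^{2p}}^2\le Cp^2.$$
By (T4), each of the $2T$ variables has $L^p$ norm at most $C(d^2/T+L^3)$. Markov's inequality and a union bound finish the proof. ∎

*Proof of Theorems 1 and 2.* A Haar unitary can be written with $V$ Haar distributed and independent of the eigenphases. The eigenphases form a determinantal process of constant density $d/2\pi$ [21]. Hadamard's determinant inequality then gives the hypothesis of Lemma 4.

Lengthening the record can only increase $\|\mathcal A[X]\|_2$. We may therefore take $T=\lceil C_1rd\rceil$, where $C_1$ is large and $r\le d/(C_1L^4)$. Then $d\le T\le d^2$. Lemma 4 permits

$$N=C'(d^2/T+L^4)\le\frac{2C'd}{C_1r}.$$

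Condition on the eigenphases. Theorem 3(a) gives Theorem 1. Theorem 3(b), with $r=1$, gives Theorem 2.

For the GUE, the eigenvectors are again Haar distributed and independent of the eigenvalues. All eigenvalues lie in $(-\pi,\pi)$ except with probability $2e^{-cd}$. They form a determinantal process of density at most $Cd$, since Mehler's formula gives $\sum_{n<d}h_n(x)^2\le C\sqrt d$ for the Hermite functions. Apply Lemma 4 to the eigenvalues in $(-\pi,\pi)$ and argue as before. ∎

*Proof of Proposition 1.* (a) The states of rank $r$ form a connected real-analytic manifold of dimension $2rd-r^2-1$. The differential of $\mathcal A$ has constant rank, at most $T$, on an open subset of full measure. By the constant rank theorem, the fibers there have positive dimension.

(b) Take three orthonormal eigenvectors of $U$ and order them by their mean value of $O$. Each has a constant record. The record of the middle one equals that of a suitable mixture of the other two. ∎

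## References

1. B. Recht, M. Fazel and P. A. Parrilo, SIAM Rev. **52**, 471 (2010).
2. D. Gross, Y.-K. Liu, S. T. Flammia, S. Becker and J. Eisert, Phys. Rev. Lett. **105**, 150401 (2010).
3. Y.-K. Liu, Universal low-rank matrix recovery from Pauli measurements, arXiv:1103.2816.
4. A. Kalev, R. L. Kosut and I. H. Deutsch, Quantum tomography protocols with positivity are compressed sensing protocols, npj Quantum Inf. **1**, 15018 (2015); arXiv:1502.00536.
5. C. H. Baldwin, I. H. Deutsch and A. Kalev, Phys. Rev. A **93**, 052105 (2016).
6. M. Kabanava, R. Kueng, H. Rauhut and U. Terstiege, Inf. Inference **5**, 405 (2016).
7. A. Silberfarb, P. S. Jessen and I. H. Deutsch, Phys. Rev. Lett. **95**, 030402 (2005).
8. A. Smith, C. A. Riofrío, B. E. Anderson, H. Sosa-Martinez, I. H. Deutsch and P. S. Jessen, Phys. Rev. A **87**, 030102(R) (2013).
9. S. T. Merkel, C. A. Riofrío, S. T. Flammia and I. H. Deutsch, Random unitary maps for quantum state reconstruction, Phys. Rev. A **81**, 032126 (2010).
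10. V. Madhok, C. A. Riofrío, S. Ghose and I. H. Deutsch, Phys. Rev. Lett. **112**, 014102 (2014).
11. J. Saunderson, V. Chandrasekaran, P. A. Parrilo and A. S. Willsky, SIAM J. Matrix Anal. Appl. **33**, 1395 (2012).
12. M. Kech, Dynamical quantum tomography, J. Math. Phys. **57**, 122201 (2016).
13. H. Rall and M. M. Wolf, Quantum tomography from the evolution of a single expectation, preprint (2025).
14. C. Carmeli, T. Heinosaari, J. Schultz and A. Toigo, J. Phys. A **47**, 075302 (2014).
15. A. J. Short and T. C. Farrelly, New J. Phys. **14**, 013063 (2012).
16. A. Lowe and A. Nayak, Lower bounds for learning quantum states with single-copy measurements, arXiv:2207.14438.
17. V. Chandrasekaran, B. Recht, P. A. Parrilo and A. S. Willsky, Found. Comput. Math. **12**, 805 (2012).
18. J. A. Tropp, Convex recovery of a structured signal from independent random linear measurements, in *Sampling Theory, a Renaissance* (Birkhäuser, 2015).
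19. G. Schechtman, Adv. Math. **200**, 125 (2006).
20. C. Liaw, A. Mehrabian, Y. Plan and R. Vershynin, A simple tool for bounding the deviation of random matrices on geometric sets, in *Geometric Aspects of Functional Analysis* (Springer, 2017).
21. E. S. Meckes, *The Random Matrix Theory of the Classical Compact Groups* (Cambridge University Press, 2019).
22. S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities* (Oxford University Press, 2013).
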